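# A short proof that the graph Laplacian converges to the Laplace–Beltrami operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belkin and Niyogi proved that the Gaussian graph Laplacian of a random sample from a compact submanifold of Euclidean space converges to the Laplace–Beltrami operator. We give a short, self-contained proof of their theorem. The increment $f(y)-f(p)$ is written exactly as the inner product of a tangent vector field with the chord $y-p$, and the divergence theorem is applied once. The proof uses no geodesics, no curvature, no expansion of the distance or the volume element, and no Taylor remainder. The versions for non-uniform sampling and for families of functions follow in a few lines each.

*Keywords:* Graph Laplacian; Laplace–Beltrami operator; Divergence theorem

## 1. Introduction

Many learning algorithms replace an unknown manifold by a weighted graph on sample points and then compute with the Laplacian of that graph. The basic justification for this practice is a theorem of Belkin and Niyogi [1, Theorem 3.1]. It says that as the sample grows and the bandwidth $t$ shrinks, the rescaled graph Laplacian tends to the Laplace–Beltrami operator.

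The probabilistic part of the theorem is easy. The difficulty lies in the expectation, which is a Gaussian integral over the manifold *divided by $t$*. Because of this division, it is not enough to know that the manifold looks flat at small scales. One must also control how fast it becomes flat.

In this paper we remove the factor $1/t$ by an exact identity before making any comparison with flat space. What remains is the Gaussian average of one fixed continuous function, and its limit follows from dominated convergence.

### 1.1. Prior work

The proof in [1] passes to exponential coordinates and uses four ingredients:

1. squared chordal and geodesic distances agree up to a fourth-order error, which is then carried through the exponential;
2. the volume element is Euclidean up to a second-order error;
3. the Laplace–Beltrami operator equals the Euclidean Laplacian at the center of the chart;
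4. the Taylor expansion of $f$ is multiplied by the expansions in 1 and 2, and the resulting terms are evaluated or bounded by Gaussian moments.

Expansions of this kind also underlie the work of Smolyanov, von Weizsäcker and Wittich [11], Hein, Audibert and von Luxburg [5], and Giné and Koltchinskii [3], as well as the recent papers [8,13]. Coifman and Lafon [2, Lemma 8] integrate in the coordinates given by projection onto the tangent plane. This is the most economical route we know of, since it makes the estimates in 1 and 2 easier, but it still needs a version of all four ingredients. The proof below needs none of them. They are replaced by two applications of the product rule and one integration by parts.

The closest earlier argument is the analysis of the point integral method by Shi and Sun [10, Section 5], who also integrate by parts against the kernel on the manifold. They apply this to the gradient of the function, expand the function to second order in local parametrizations, and split the error into four terms. Their aim is different, namely Sobolev estimates in the presence of a boundary. We choose the vector field so that there is no local error to estimate.

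Our tools are classical. The division in Lemma 4.2 is Hadamard's lemma [9, Lemma 2.1]. Gaussian integration by parts is known in statistics as Stein's identity [12]. Dividing an amplitude by the derivatives of the phase and then integrating by parts is a standard device for oscillatory and Laplace integrals; see [6, Section 1.2] and [4]. What appears to be new is the use of this device for graph Laplacians, where the limit can be identified without computing any geometric quantity. We claim no novelty for the theorems themselves, and sharper probabilistic statements can be found in [3].

## 2. Basic objects

Let $\mathcal M\subset\mathbb R^N$ be a compact smooth submanifold of dimension $k\ge1$ without boundary. It carries the induced metric, and $dy$ denotes its volume measure.

**Laplace–Beltrami operator.** For a tangent vector $v$, let $\partial_v$ be the derivative along $v$ of a scalar or $\mathbb R^N$-valued function on $\mathcal M$. In particular the position vector $y$ satisfies $\partial_v y=v$. A tangent field is a map $X:\mathcal M\to\mathbb R^N$ with $X(y)\in T_y\mathcal M$. In any orthonormal basis $e_1,\dots,e_k$ of $T_y\mathcal M$,

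$$\nabla f=\sum_i(\partial_{e_i}f)\,e_i,\qquad \operatorname{div}X=\sum_i\langle\partial_{e_i}X,e_i\rangle,\qquad \Delta_{\mathcal M}f=-\operatorname{div}\nabla f. \tag{1}$$

The only theorem of Riemannian geometry that we use is the divergence theorem: $\int_{\mathcal M}\operatorname{div}X\,dy=0$ for every $C^1$ tangent field $X$. It does not require orientability (see, e.g., [7, Chapter 16]).

**Point cloud Laplace operator.** For $x_1,\dots,x_n\in\mathcal M$ and $t>0$, put

$$\mathbf L_n^tf(p)=\frac1n\sum_{j=1}^n e^{-\frac{\|p-x_j\|^2}{4t}}\big(f(p)-f(x_j)\big).$$

At the sample points this is $1/n$ times the Laplacian of the complete graph with Gaussian weights.

## 3. Main result

The three theorems below are numbered as in [1]. The first is the main one.

**Theorem 3.1.** *Let $x_1,x_2,\dots$ be independent and uniformly distributed on $\mathcal M$. Let $\alpha>0$ and $t_n=n^{-\frac1{k+2+\alpha}}$. For every $f\in C^\infty(\mathcal M)$ and $p\in\mathcal M$,*

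$$\frac{1}{t_n(4\pi t_n)^{k/2}}\mathbf L_n^{t_n}f(p)\longrightarrow\frac{\Delta_{\mathcal M}f(p)}{\operatorname{vol}(\mathcal M)}\qquad\text{in probability.}$$

The proof is in Section 4. In Section 6 we deduce the following uniform version. It is stated in [1] for some sequence of bandwidths, and we obtain it for the sequence above.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\mathcal F\subset C^\infty(\mathcal M)$ be a family whose derivatives of orders $0$ to $3$ are uniformly bounded. Then*

$$\sup_{f\in\mathcal F}\left|\frac{1}{t_n(4\pi t_n)^{k/2}}\mathbf L_n^{t_n}f(p)-\frac{\Delta_{\mathcal M}f(p)}{\operatorname{vol}(\mathcal M)}\right|\longrightarrow0\qquad\text{in probability.}$$

Section 5 treats sampling from a density $P$. The limit then involves the weighted Laplacian $\Delta_{P^2}f=-P^{-2}\operatorname{div}(P^2\nabla f)$, whose sign we choose so that it equals $\Delta_{\mathcal M}f$ for constant $P$.

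**Theorem 3.3.** *Let $x_1,x_2,\dots$ be independent with a positive density $P\in C^1(\mathcal M)$. With $t_n$, $f$ and $p$ as in Theorem 3.1,*

$$\frac{1}{t_n(4\pi t_n)^{k/2}}\mathbf L_n^{t_n}f(p)\longrightarrow P(p)\,\Delta_{P^2}f(p)\qquad\text{in probability.}$$

From now on we translate $\mathbb R^N$ so that $p=0$, and we write

$$G_t(y)=(4\pi t)^{-k/2}e^{-\frac{\|y\|^2}{4t}}.$$

### 3.1. Laplace operator and integration by parts

The idea is easiest to see for a compactly supported smooth function on $\mathbb R^k$. The field $X(y)=\int_0^1\nabla f(sy)\,ds$ satisfies $f(y)-f(0)=\langle X(y),y\rangle$. Since $\nabla G_t=-\frac{y}{2t}G_t$, integration by parts gives

$$\frac1t\int G_t\,\big(f-f(0)\big)\,dy=2\int G_t\operatorname{div}X\,dy\longrightarrow2\operatorname{div}X(0)=\operatorname{div}\nabla f(0).$$

The same integration by parts is valid on $\mathcal M$ provided that $X$ is tangent. So we need a *tangent* field with $f(y)-f(p)=\langle X(y),y\rangle$ near $p$. Such a field exists because the tangential components of the chord $y$, taken at its moving endpoint, form a system of local coordinates.

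## 4. Proof of the main result

### 4.1. Basic differential geometry

By Gram–Schmidt, choose smooth orthonormal tangent fields $e_1,\dots,e_k$ near $p$. Define $u=(u_1,\dots,u_k)$ by

$$u_i(y)=\langle e_i(y),y\rangle,\qquad\text{so that}\qquad\|u(y)\|\le\|y\|. \tag{2}$$

Since $y=0$ at $p$, we have $\partial_vu_i=\langle e_i(p),v\rangle$ for $v\in T_p\mathcal M$. The differential of $u$ at $p$ is therefore an isometry. By the inverse function theorem, $u$ maps an open neighborhood $U$ of $p$ diffeomorphically onto a ball $B\subset\mathbb R^k$ centered at $0$.

Let $\psi:B\to U$ be the inverse map and write $dy=J(u)\,du$. Then $J$ is continuous and $J(0)=1$. After shrinking $B$ we may assume that $J$ is bounded.

Outside any neighborhood of $p$ in $\mathcal M$, the norm $\|y\|$ is bounded away from zero. Hence, as $t\to0$,

$$t^{-1}G_t\to0\quad\text{uniformly outside any neighborhood of }p. \tag{3}$$

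### 4.2. Main proof

We will show that

$$\lim_{t\to0}\frac1t\int_{\mathcal M}G_t(y)\big(f(p)-f(y)\big)\,dy=\Delta_{\mathcal M}f(p). \tag{4}$$

There are three steps.

**Step 1.** The kernel $G_t$ concentrates unit mass at $p$ (Section 4.3).

**Step 2.** Near $p$, the increment of $f$ equals $\langle X,y\rangle$ for a tangent field $X$ (Section 4.4).

**Step 3.** The divergence theorem, applied to $G_tX$, gives (4) (Section 4.5).

**Proof of Theorem 3.1, given (4).** The random variable in the theorem is the average of the $n$ independent terms $t_n^{-1}G_{t_n}(x_j)\big(f(p)-f(x_j)\big)$. By (4), its mean tends to $\Delta_{\mathcal M}f(p)/\operatorname{vol}(\mathcal M)$. Each term is at most $2\|f\|_\infty t_n^{-1-k/2}$ in absolute value, so the variance of the average is at most

$$\frac{4\|f\|_\infty^2}{n\,t_n^{k+2}}=4\|f\|_\infty^2\,n^{-\frac{\alpha}{k+2+\alpha}}\longrightarrow0. \tag{5}$$

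Chebyshev's inequality completes the proof. □

### 4.3. Concentration of the kernel

**Lemma 4.1.** *If $\varphi$ is continuous on $\mathcal M$, then $\int_{\mathcal M}G_t\,\varphi\,dy\to\varphi(p)$ as $t\to0$.*

**Proof.** By (3) it suffices to integrate over $U$. The substitution $y=\psi(\sqrt t\,z)$ turns that integral into

$$(4\pi)^{-k/2}\int_{B/\sqrt t}e^{-\frac{\|\psi(\sqrt tz)\|^2}{4t}}\,\varphi\big(\psi(\sqrt tz)\big)\,J(\sqrt tz)\,dz.$$

Since $\psi(0)=0$ and the differential of $\psi$ at $0$ is an isometry, the integrand tends pointwise to $e^{-\|z\|^2/4}\varphi(p)$. By (2) it is dominated by a constant multiple of $e^{-\|z\|^2/4}$. The claim follows from dominated convergence and $\int_{\mathbb R^k}e^{-\|z\|^2/4}dz=(4\pi)^{k/2}$. □

### 4.4. Division by the chord

**Lemma 4.2.** *For $f\in C^\infty(\mathcal M)$ there is a smooth tangent field $X$ on $\mathcal M$ such that*

$$f(y)-f(p)=\langle X(y),y\rangle\qquad\text{for all }y\text{ near }p. \tag{6}$$

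*It satisfies $X(p)=\nabla f(p)$ and $2\operatorname{div}X(p)=-\Delta_{\mathcal M}f(p)$.*

**Proof.** On $U$, the fundamental theorem of calculus gives

$$f(y)-f(p)=\sum_ia_i(y)\,u_i(y),\qquad a_i(y)=\int_0^1\frac{\partial(f\circ\psi)}{\partial u_i}\big(s\,u(y)\big)\,ds.$$

Let $\chi$ be a smooth function with compact support in $U$ that equals $1$ near $p$. By the definition of $u_i$, the field $X=\chi\sum_ia_ie_i$ satisfies (6).

Differentiating (6) along $e_i$, we find that near $p$

$$\langle\nabla f-X,\,e_i\rangle=\langle\partial_{e_i}X,\,y\rangle.$$

The right side vanishes at $p$ for every $i$, so $X(p)=\nabla f(p)$. Differentiate along $e_i$ once more and evaluate at $p$. Both $\nabla f-X$ and $y$ vanish there, so the product rule leaves

$$\langle\partial_{e_i}(\nabla f-X),\,e_i\rangle=\langle\partial_{e_i}X,\,e_i\rangle.$$

Summing over $i$ and using (1), we get $\operatorname{div}\nabla f-\operatorname{div}X=\operatorname{div}X$ at $p$. □

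### 4.5. Integration by parts

**Proposition 4.3.** *Equation (4) holds for every $f\in C^\infty(\mathcal M)$.*

**Proof.** For any $C^1$ tangent field $X$ we have $\operatorname{div}(G_tX)=G_t\operatorname{div}X-\frac1{2t}G_t\langle X,y\rangle$. The divergence theorem therefore gives, for every $t>0$,

$$\frac1t\int_{\mathcal M}G_t\,\langle X,y\rangle\,dy=2\int_{\mathcal M}G_t\operatorname{div}X\,dy. \tag{7}$$

Take $X$ from Lemma 4.2 and let $t\to0$. By Lemma 4.1, the right side tends to $2\operatorname{div}X(p)=-\Delta_{\mathcal M}f(p)$. By (6) and (3), replacing $\langle X,y\rangle$ with $f(y)-f(p)$ on the left does not change the limit. □

This completes the proof of Theorem 3.1. Since $X$ is supported near $p$, the same proof applies at interior points of a compact manifold with boundary.

## 5. Arbitrary probability distribution

A density can be absorbed into the vector field.

**Proof of Theorem 3.3.** The variance bound (5) holds for any sampling distribution, so we only need the limit of the mean. Apply (7) to the field $PX$, with $X$ from Lemma 4.2. As in Proposition 4.3,

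$$\lim_{t\to0}\frac1t\int_{\mathcal M}G_t(y)\big(f(p)-f(y)\big)P(y)\,dy=-2\operatorname{div}(PX)(p).$$

By Lemma 4.2, at the point $p$ we have

$$-2\operatorname{div}(PX)=-2P\operatorname{div}X-2\langle\nabla P,X\rangle=P\Delta_{\mathcal M}f-2\langle\nabla P,\nabla f\rangle=P\,\Delta_{P^2}f.\qquad\square$$

## 6. Uniform convergence

Uniformity over $\mathcal F$ reduces to Theorem 3.1 for finitely many functions. This reduction is the only place in the paper where a Taylor remainder appears.

**Proof of Theorem 3.2.** Let $E_n(f)$ be the difference inside the absolute value in the theorem. It is linear in $f$. Let $g_1,\dots,g_m\in C^\infty(\mathcal M)$ be the monomials of degree at most $2$ in $u_1,\dots,u_k$, each multiplied by the cutoff $\chi$. Taylor's theorem for $f\circ\psi$ gives

$$f=\sum_{l=1}^mc_l(f)\,g_l+r_f,\qquad|c_l(f)|\le C,\qquad|r_f(y)|\le C\|y\|^3,$$

with $C$ independent of $f\in\mathcal F$. The last bound holds near $p$ by (2), and elsewhere because the functions $r_f$ are uniformly bounded. The derivatives of $r_f$ of order at most $2$ vanish at $p$, so $\Delta_{\mathcal M}r_f(p)=0$. Hence

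$$\sup_{f\in\mathcal F}|E_n(f)|\le C\sum_{l=1}^m|E_n(g_l)|+\frac{C}{n\,t_n}\sum_{j=1}^nG_{t_n}(x_j)\,\|x_j\|^3.$$

The first term tends to $0$ in probability by Theorem 3.1. Since $s^3e^{-s^2/8}$ is bounded for $s\ge0$, we have $\|y\|^3G_t(y)\le C't^{3/2}G_{2t}(y)$. By Lemma 4.1 with $\varphi=1$, the second term therefore has expectation $O(\sqrt{t_n})$. It tends to $0$ in probability by Markov's inequality. □
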